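# A NECESSARY AND SUFFICIENT CONDITION FOR THE UNIQUENESS OF SMALL STATES IN A CLASS OF QUASILINEAR ELLIPTIC SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet problem for the system $-\mathrm{div}\,[A(y)\nabla y]=u$ is studied in a bounded $C^1$ domain of dimension $n\ge2$, where $A$ is an invertible real analytic $m\times m$ matrix. We determine all $A$ for which solutions of small amplitude are unique for every $u$. The criterion is that a linear connection computed from $A$ be block triangular, with diagonal blocks that are scalar or flat. If it fails, there are smooth controls, supported in any prescribed open set, that have two states of arbitrarily small amplitude. For two equations with positive definite $A$ on a convex set of states, the criterion decides uniqueness without any smallness. The stationary Maxwell–Stefan system with sources has the uniqueness property for three species and loses it for four or more species with generic diffusivities. When the criterion holds and $n\le3$, first- and second-order optimality conditions follow for a tracking problem with small states.

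**Key words.** quasilinear elliptic system, cross-diffusion, uniqueness, Kirchhoff transformation, control-to-state mapping, optimality conditions

**AMS subject classifications.** 35J57, 35J62, 35A02, 49K20

## 1. Introduction.

This paper is concerned with the system

$$
\begin{cases}-\mathrm{div}\,[A(y(x))\nabla y(x)]=u(x)&\text{in }\Omega,\\ y(x)=0&\text{on }\Gamma,\end{cases}\tag{1.1}
$$

where the state $y$ and the control $u$ have $m$ components. The $i$th equation reads $-\sum_j\mathrm{div}\,[a_{ij}(y)\nabla y_j]=u_i$. Such systems describe the coupled transport of heat and moisture and the diffusion of gas mixtures. We ask for which matrices $A$ the control determines the state.

If $A$ is the Jacobian of a mapping $\theta$, the Kirchhoff transformation turns (1.1) into $-\Delta\theta(y)=u$. This is always possible for $m=1$, but it is exceptional for $m\ge2$. For a single equation there is a second route to uniqueness, which also covers coefficients $a(x,y)$: the comparison principle of Douglas, Dupont, and Serrin [8]; see also Křížek and Liu [12].

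Casas and Tröltzsch [6] built the optimal control theory of the scalar equation on this principle. They used it to show that both the state equation and its noncoercive linearization are uniquely solvable. The control-to-state mapping, the adjoint state, and their optimality conditions all depend on these two facts. They also expressed the expectation that their analysis carries over to systems.

For cross-diffusion systems, the literature on uniqueness deals mostly with evolution problems. It contains sufficient structural conditions [7], weak-strong uniqueness theorems [10], and examples of multiple weak solutions for systems with drift terms [5], [9]. To our knowledge, no necessary and sufficient condition has been available for (1.1), even for $m=2$.

We give such a condition for every $m$, every $n\ge2$, and every invertible analytic $A$. Roughly speaking, solutions of small amplitude are unique for all $u$ precisely when the system can be solved block after block, each block being either a single equation or a flat system. Flatness generalizes the existence of a Kirchhoff transformation. The same condition decides whether the linearization is invertible at all small states. In every other case both facts used in [6] fail, already for smooth states that are uniformly as small as we please. This happens even for $A(y)=(1+|y|^2)I$ with $m\ge2$.

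The main difficulty is the necessity of the condition. We show that rapidly oscillating states make the linearized operator imitate a Laplacian with a large class of matrix-valued drifts. Among these we find an operator whose kernel persists under perturbation if finitely many parameters are adjusted. The idea that oscillating inputs generate brackets comes from ordinary differential equations [13], [14], and our correctors are those of periodic homogenization [2]. Brackets alone are not sufficient here. In dimension $n\ge2$, oscillations transverse to the drift also generate one-sided matrix products, and the theorem is in fact false for $n=1$.

We do not treat coefficients depending explicitly on $x$, nor terms of order zero. For $m\ge3$, our condition is necessary for uniqueness among states of any size, but we prove its sufficiency only for small amplitudes.

The main theorem is stated in section 2, where its positive part is proved. Section 3 contains the construction of multiple solutions. The criterion is evaluated for several classes of systems in section 4, and a control problem is discussed in section 5.

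**Notation.** The unit vectors of $\mathbb R^m$ and $\mathbb R^n$ are $e_j$ and $\mathbf i_\nu$, respectively. We write $\partial_\nu=\partial/\partial x_\nu$, $D_j=\partial/\partial y_j$, and $D_z=\sum_jz_jD_j$. Bold letters denote $n$-tuples. Thus $E\,\mathbf i_\nu$ is the $n$-tuple with the matrix $E$ in position $\nu$ and zeros elsewhere. An exponent $p\in(n,\infty)$ is fixed. For a subspace $V\subset\mathbb R^m$ we set $X(V)=W_0^{1,p}(\Omega;V)$ and $Y(V)=W^{-1,p}(\Omega;V)$.

## 2. Study of the quasilinear system.

### 2.1. Assumptions and main result.

The following hypotheses are in force throughout.

(A1) $\Omega\subset\mathbb R^n$, $n\ge2$, is open, bounded, and connected, and its boundary $\Gamma$ is of class $C^1$.

(A2) $O\subset\mathbb R^m$ is open and connected, $0\in O$, and $A:O\to\mathbb R^{m\times m}$ is real analytic with $\det A(y)\ne0$ for all $y\in O$.

A *solution* of (1.1) is a weak solution $y\in H_0^1(\Omega;\mathbb R^m)$ with values in a compact subset of $O$. We write $F(y)=-\mathrm{div}\,[A(y)\nabla y]$. Since $W^{1,p}(\Omega)$ is a Banach algebra, $F$ is a $C^\infty$ mapping from $\{y\in X(\mathbb R^m):y(\bar\Omega)\subset O\}$ to $Y(\mathbb R^m)$.

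Define analytic $m\times m$ matrices $B_j$ and $R_{ij}$, $1\le i,j\le m$, by

$$
B_j(y)A(y)z=D_zA(y)\,e_j-D_jA(y)\,z\qquad\forall z\in\mathbb R^m,\tag{2.1}
$$

$$
R_{ij}=D_iB_j-D_jB_i+B_iB_j-B_jB_i.\tag{2.2}
$$

The $B_j$ vanish exactly when the rows of $A$ are curl free. They are the coefficients of a linear connection, whose curvature is $(R_{ij})$.

A subspace $V\subset\mathbb R^m$ is *invariant* if $B_j(y)V\subset V$ for all $j$ and all $y\in O$. A *chain* is a strictly increasing sequence $\{0\}=V_0\subset V_1\subset\dots\subset V_{\bar k}$ of invariant subspaces. Its $k$th step is *scalar* if $\dim V_k-\dim V_{k-1}=1$. It is *flat* if $R_{ij}(y)V_k\subset V_{k-1}$ for all $i,j$ and all $y\in O$. Our criterion is the following.

(K) There is a chain ending in $\mathbb R^m$ in which every step is scalar or flat.

*Example* 2.1. If $A$ is a Jacobian, then (K) holds with one flat step. If $A$ is lower triangular and its $i$th row depends only on $y_1,\dots,y_i$, then (K) holds with the scalar steps $V_k=\mathrm{span}\{e_{m-k+1},\dots,e_m\}$. If $A=\mathrm{diag}(1,M(y_1))$ with any invertible analytic matrix $M$, then $V_1=e_1^\perp$ gives a flat step followed by a scalar one.

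THEOREM 2.2. *Assume* (A1) *and* (A2).

(a) *If* (K) *holds, there is an open ball $U$ centered at $0$, with $\bar U\subset O$ and depending only on $A$, that has the following properties. For every $u\in H^{-1}(\Omega;\mathbb R^m)$, problem* (1.1) *has at most one solution with values in $U$. For every $y\in X(\mathbb R^m)$ with values in $U$, the operator $F'(y):X(\mathbb R^m)\to Y(\mathbb R^m)$ is an isomorphism.*

(b) *If* (K) *fails, let $U\subset O$ be any open ball centered at $0$ and $\omega\subset\Omega$ any nonempty open set. Then there is $u\in C_c^\infty(\omega;\mathbb R^m)$ for which* (1.1) *has two different solutions in $X(\mathbb R^m)\cap C^\infty(\Omega;\mathbb R^m)$ with values in $U$. Moreover, $F'(y)$ has a nontrivial kernel for some $y\in C_c^\infty(\omega;\mathbb R^m)$ with values in $U$.*

*Remark* 2.3. 1. Smallness refers only to the values of the states. No bound is imposed on their gradients or on $u$.

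2. The origin plays no role in (K). After a translation, the theorem applies to any constant boundary value $g\in O$, and the same alternative occurs for all $g$.

3. The proof of (b) starts from any chain that cannot be refined or extended and has a step that is neither scalar nor flat. Hence (K) can be tested on a single maximal chain.

### 2.2. The linearized system.

For an $n$-tuple $\mathbf b=(b_1,\dots,b_n)$ of $L^p$ functions with values in $\mathrm{End}(V)$, called a *drift*, we put

$$
T[\mathbf b]\zeta=-\mathrm{div}\,(\nabla\zeta+\mathbf b\zeta)=-\sum_\nu\partial_\nu(\partial_\nu\zeta+b_\nu\zeta).
$$

In a bounded $C^1$ domain, $-\Delta:X(V)\to Y(V)$ is an isomorphism [11]. Since $X(V)$ is compactly embedded in $C(\bar\Omega;V)$, the operator $T[\mathbf b]:X(V)\to Y(V)$ is Fredholm of index zero. With a state $y$ we associate the drift

$$
\mathbf b_y=\sum_{j=1}^mB_j(y)\nabla y_j.
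$$

LEMMA 2.4. *Let $w$ be a vector-valued function in $H^1\cap L^\infty$, and let $y_s(x)=\Phi(s,w(x))$, where $\Phi$ is smooth and $O$-valued near $[0,1]\times\overline{w(\Omega)}$. With $\zeta_s=A(y_s)\,\partial y_s/\partial s$ we have*

$$
\frac{\partial}{\partial s}\,[A(y_s)\nabla y_s]=\nabla\zeta_s+\mathbf b_{y_s}\zeta_s\quad\text{a.e. in }\Omega.\tag{2.3}
$$

*Proof.* Put $z=\partial y_s/\partial s$ and $v=\partial_\nu y_s$. By the chain rule and (2.1),

$$
\frac{\partial}{\partial s}(Av)-\partial_\nu(Az)=(D_zA)v-(D_vA)z=\sum_jv_jB_jAz.\qquad∎
$$

Taking $y_s=y+sz$ with small $z$, we obtain

$$
F'(y)z=T[\mathbf b_y]\big(A(y)z\big).\tag{2.4}
$$

Multiplication by $A(y)$ is an isomorphism of $X(\mathbb R^m)$. Therefore $F'(y)$ is invertible if and only if $T[\mathbf b_y]$ is injective.

### 2.3. Uniqueness under condition (K).

Scalar steps are treated by the argument of [12] and [6, Theorem 2.7], which we recall.

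LEMMA 2.5. *Let $a\in L^\infty(\Omega)$, $a\ge a_0>0$, and $\mathbf b\in L^2(\Omega)^n$. If $w\in H_0^1(\Omega)\cap L^\infty(\Omega)$ satisfies $\mathrm{div}\,(a\nabla w+\mathbf bw)=0$, then $w=0$.*

*Proof.* Testing with $w_\varepsilon=\min\{w^+,\varepsilon\}$ gives $a_0\|\nabla w_\varepsilon\|_{L^2}\le\varepsilon\|\mathbf b\|_{L^2(\{0<w<\varepsilon\})}$. By Poincaré's inequality,

$$
|\{w\ge\varepsilon\}|\le\varepsilon^{-2}\|w_\varepsilon\|^2_{L^2}\le C\|\mathbf b\|^2_{L^2(\{0<w<\varepsilon\})}\to0\quad\text{as }\varepsilon\to0.
$$

Hence $w\le0$. The same reasoning applies to $-w$. ∎

Given a chain, let $W_k$ be the orthogonal complement of $V_{k-1}$ in $V_k$, and let $\pi_k$ be the orthogonal projection onto $W_k$. We put $B_j^k=\pi_kB_j|_{W_k}$ and define $R_{ij}^k$ and $\mathbf b_y^k$ in the same way. Passing to a diagonal block respects products of block triangular matrices. Thus (2.2) also holds for $B_j^k$ and $R_{ij}^k$, and the step is flat if and only if all $R_{ij}^k$ vanish.

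LEMMA 2.6. *Suppose that $V$ is the last member of a chain whose steps are scalar or flat. Then there are an open ball $U_0$ centered at $0$, with $\bar U_0\subset O$, and a smooth mapping $Z:\bar U_0\to GL(V)$ with $Z(0)=I$, such that the following holds. If $(y_s)_{0\le s\le1}$ is a continuous path in $H^1(\Omega;\mathbb R^m)$ of functions with values in $U_0$, and $w\in H_0^1(\Omega;V)\cap L^\infty(\Omega;V)$ satisfies*

$$
\mathrm{div}\int_0^1\big[\nabla(Z(y_s)w)+\mathbf b_{y_s}Z(y_s)w\big]\,ds=0,\tag{2.5}
$$

*then $w=0$. In particular, $T[\mathbf b_y]:X(V)\to Y(V)$ is an isomorphism for every $y\in X(\mathbb R^m)$ with values in $U_0$.*

*Proof.* For a scalar step put $Z_k=1$. For any other step, $R_{ij}^k=0$ is the integrability condition of the system

$$
D_jZ_k=-B_j^kZ_k\quad(1\le j\le m),\qquad Z_k(0)=I.\tag{2.6}
$$

By the Frobenius theorem, it has a smooth solution near $0$. Choose $U_0$ so that $\|Z_k-I\|\le1/2$ on $\bar U_0$, and let $Z$ act as $Z_k$ on $W_k$.

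Suppose that $w\ne0$, and let $k$ be the largest index with $w_k:=\pi_kw\neq0$. Then $w$ has values in $V_k$. Applying $\pi_k$ to (2.5) yields

$$
\mathrm{div}\int_0^1\big[\nabla(Z_k(y_s)w_k)+\mathbf b^k_{y_s}Z_k(y_s)w_k\big]\,ds=0.
$$

For a scalar step, Lemma 2.5 gives $w_k=0$. Otherwise, (2.6) shows that the integrand equals $Z_k(y_s)\nabla w_k$, and testing with $w_k$ gives $\frac12\|\nabla w_k\|_{L^2}^2\le0$. Both cases contradict the choice of $k$.

If $T[\mathbf b_y]\zeta=0$, take $y_s=y$ and $w=Z(y)^{-1}\zeta$. Then $\zeta=0$, and the Fredholm property completes the proof. ∎

*Proof of Theorem* 2.2(a). Apply Lemma 2.6 with $V=\mathbb R^m$. In view of (2.4), the assertion about $F'(y)$ holds for any ball $U\subset U_0$.

For small $y,w\in\mathbb R^m$, let $\Phi_s(y,w)$ solve

$$
\frac{d}{ds}\Phi_s=A(\Phi_s)^{-1}Z(\Phi_s)w,\qquad\Phi_0=y.
$$

We have $\Phi_1(y,0)=y$, and the derivative of $\Phi_1$ with respect to $w$ at $(0,0)$ is $A(0)^{-1}$. The implicit function theorem provides a smooth mapping $\Psi$ near $(0,0)$ with $\Phi_1(y,\Psi(y,\tilde y))=\tilde y$ and $\Psi(y,y)=0$. Choose $U$ so small that $\Psi$ is defined near $\bar U\times\bar U$ and all the corresponding trajectories stay in $U_0$.

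Let $y,\tilde y$ be solutions with values in $U$ for the same $u$. Set $w=\Psi(y,\tilde y)\in H_0^1\cap L^\infty$ and $y_s=\Phi_s(y,w)$. In Lemma 2.4 we then have $\zeta_s=Z(y_s)w$. Consequently, the integral in (2.5) equals $A(\tilde y)\nabla\tilde y-A(y)\nabla y$, which is divergence free. It follows that $w=0$, and hence $\tilde y=y$. ∎

## 3. Construction of multiple solutions.

Assume that (K) fails. Choose a maximal chain ending in $\mathbb R^m$, and let $k$ be its first step that is neither scalar nor flat. We may shrink the given ball $U$ so that it lies in the ball $U_0$ provided by Lemma 2.6 for $V_{k-1}$.

In sections 3.1–3.3 we work only in $W=W_k$. There we omit the superscript $k$ from $B_j^k$, $R_{ij}^k$, and $\mathbf b_y^k$, and we write $X=X(W)$ and $Y=Y(W)$. States still have values in $\mathbb R^m$. The choice of the chain and of $k$ gives the following properties.

(H) $\dim W\ge2$, some $R_{ij}$ is not identically zero, and only the subspaces $\{0\}$ and $W$ of $W$ are invariant under all $B_j(y)$, $y\in O$.

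### 3.1. Drifts generated by oscillating states.

Let $\Lambda$ be a closed ball in some $\mathbb R^q$. A *family* is a $C^\infty$ function of $(\lambda,x)\in\Lambda\times\Omega$ that vanishes for $x$ outside a compact subset of $\omega$. A *state family* is a family with values in $U$. A *gauge* is a function $G$ with values in $GL(W)$ such that $G-I$ is a family. Gauges form a group and act on $X$ by multiplication. We define

$$
\mathcal T=\text{closure in }C(\Lambda;\mathcal L(X,Y))\text{ of }\{T[\mathbf b_y]\,G:\ y\text{ a state family},\ G\text{ a gauge}\}.
$$

This set is closed, and $\mathcal TG\subset\mathcal T$ for every gauge $G$.

In the next lemma, $\langle\cdot\rangle$ is the mean with respect to a $2\pi$-periodic variable $\theta$, and a dot denotes $\partial/\partial\theta$.

LEMMA 3.1. *Fix $\mu\in\{1,\dots,n\}$. Let $\mathbf b^0(\lambda,x,\theta)$ and $\mathbf b^1(\lambda,x,\theta)$ be smooth drifts that are periodic in $\theta$ and vanish for $x$ outside a compact subset of $\omega$. Assume that $\langle\mathbf b^1\rangle=0$ and that, uniformly in $(\lambda,x)$,*

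$$
\mathbf b^\varepsilon=\varepsilon^{-1/2}\mathbf b^1(\lambda,x,x_\mu/\varepsilon)+\mathbf b^0(\lambda,x,x_\mu/\varepsilon)+O(\varepsilon^{1/2}).
$$

*Define $\chi$ by $\dot\chi=-b^1_\mu$ and $\langle\chi\rangle=0$, and put $\bar{\mathbf b}=\langle\mathbf b^0+\mathbf b^1\chi\rangle$. If $T[\mathbf b^\varepsilon]\in\mathcal T$ for all small $\varepsilon>0$, then $T[\bar{\mathbf b}]\in\mathcal T$.*

*Proof.* Let $\chi_0$ be the periodic function of mean zero with $\dot\chi_0=\bar b_\mu-b^0_\mu-b^1_\mu\chi$. From now on, periodic functions are evaluated at $\theta=x_\mu/\varepsilon$. For small $\varepsilon$, the function $G_\varepsilon=I+\varepsilon^{1/2}\chi+\varepsilon\chi_0$ is a gauge. We have

$$
T[\mathbf b^\varepsilon]G_\varepsilon\zeta=-\mathrm{div}\,\big[G_\varepsilon\nabla\zeta+(\nabla G_\varepsilon+\mathbf b^\varepsilon G_\varepsilon)\zeta\big]
$$

and

$$
\nabla G_\varepsilon+\mathbf b^\varepsilon G_\varepsilon=\bar{\mathbf b}+\varepsilon^{-1/2}\mathbf c^1+\mathbf c^0+O(\varepsilon^{1/2}),
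$$

where $\mathbf c^1=\mathbf b^1+\dot\chi\,\mathbf i_\mu$ and $\mathbf c^0=\mathbf b^0+\mathbf b^1\chi+\dot\chi_0\,\mathbf i_\mu-\bar{\mathbf b}$. Both fields have mean zero, and their $\mu$th components vanish.

Let $c$ be the $\nu$th component of one of them, $\nu\ne\mu$. Let $C$ be its primitive in $\theta$ of mean zero, evaluated at $\theta=x_\mu/\varepsilon$. Then $c=\varepsilon\,\partial_\mu C+O(\varepsilon)$, while $C$ and $\partial_\nu C$ are bounded uniformly in $\varepsilon$ and $\lambda$. The identity

$$
\partial_\nu\big[(\partial_\mu C)\zeta\big]=\partial_\mu\big[(\partial_\nu C)\zeta+C\partial_\nu\zeta\big]-\partial_\nu\big[C\partial_\mu\zeta\big]
$$

shows that $\zeta\mapsto\partial_\nu(c\zeta)$ has norm $O(\varepsilon)$ in $\mathcal L(X,Y)$. Therefore $\|T[\mathbf b^\varepsilon]G_\varepsilon-T[\bar{\mathbf b}]\|=O(\varepsilon^{1/2})$ uniformly on $\Lambda$. ∎

Let $\mathcal I$ be the smallest real vector space of analytic mappings $E:O\to\mathrm{End}(W)$ that contains all $R_{ij}$ and is stable under the operations

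$$
E\mapsto B_jE,\qquad E\mapsto\mathcal D_jE:=D_jE-EB_j\qquad(1\le j\le m).\tag{3.1}
$$

PROPOSITION 3.2. *Let $y$ be a state family. For finitely many $E_l\in\mathcal I$, indices $\nu_l$, and real-valued families $\phi_l$, we have*

$$
T\Big[\mathbf b_y+\sum_l\phi_lE_l(y)\,\mathbf i_{\nu_l}\Big]\in\mathcal T.
$$

*Proof.* Call a set $\mathcal S$ of smooth mappings $\mathbf E:O\to\mathrm{End}(W)^n$ *attainable* if $T[\mathbf a]\in\mathcal T$ for all drifts

$$
\mathbf a=\mathbf b_y+\sum_l\phi_l\mathbf E_l(y)\tag{3.2}
$$

formed with a state family $y$, finitely many $\mathbf E_l\in\mathcal S$, and real-valued families $\phi_l$. The empty set is attainable, and so is the linear span of an attainable set.

We enlarge an attainable set $\mathcal S$ in two ways. Fix a drift (3.2), a further real-valued family $\phi$, and $\psi\in C_c^\infty(\omega)$ with $\psi\phi=\phi$. The range of $y$ is compact in $U$, so the functions $y^\varepsilon$ below are state families for small $\varepsilon$. Matrices written without argument are evaluated at $y$.

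*Step 1: Adding $R_{ij}\mathbf i_\nu$.* Let $i\ne j$ and $\mu=\nu$. Put

$$
v=\phi\cos\theta\,e_i+\psi\sin\theta\,e_j,\qquad y^\varepsilon=y+\varepsilon^{1/2}v,\qquad\theta=x_\nu/\varepsilon.
$$

Let $\mathbf b^\varepsilon$ be (3.2) with $y^\varepsilon$ in place of $y$. Then $T[\mathbf b^\varepsilon]\in\mathcal T$. By Taylor's formula, Lemma 3.1 applies with

$$
\mathbf b^1=\sum_l\dot v_lB_l\,\mathbf i_\nu,\qquad\mathbf b^0=\mathbf a+\sum_{h,l}v_h\dot v_l\,D_hB_l\,\mathbf i_\nu,\qquad\chi=-\sum_hv_hB_h.
$$

We have $\langle v_i\dot v_j\rangle=-\langle v_j\dot v_i\rangle=\phi/2$, and all other means $\langle v_h\dot v_l\rangle$ vanish. Hence

$$
\bar{\mathbf b}=\mathbf a+\sum_{h,l}\langle v_h\dot v_l\rangle(D_hB_l-B_lB_h)\,\mathbf i_\nu=\mathbf a+\frac\phi2R_{ij}\,\mathbf i_\nu.
$$

Thus $\mathcal S\cup\{R_{ij}\mathbf i_\nu\}$ is attainable.

*Step 2: Adding the images under* (3.1). Suppose that $E\,\mathbf i_\nu\in\mathcal S$, and let $j$ and $\mu$ be arbitrary. With $\theta=x_\mu/\varepsilon$, put $y^\varepsilon=y+\varepsilon^{1/2}\phi\cos\theta\,e_j$ and

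$$
\mathbf b^\varepsilon=\mathbf b_{y^\varepsilon}+\sum_l\phi_l\mathbf E_l(y^\varepsilon)+\varepsilon^{-1/2}\psi\cos\theta\,E(y^\varepsilon)\,\mathbf i_\nu.
$$

Again $T[\mathbf b^\varepsilon]\in\mathcal T$. This time

$$
\begin{aligned}
\mathbf b^1&=-\phi\sin\theta\,B_j\,\mathbf i_\mu+\psi\cos\theta\,E\,\mathbf i_\nu,\\
\mathbf b^0&=\mathbf a-\phi^2\sin\theta\cos\theta\,D_jB_j\,\mathbf i_\mu+\phi\cos^2\theta\,D_jE\,\mathbf i_\nu,\\
\chi&=-\phi\cos\theta\,B_j-\delta_{\mu\nu}\psi\sin\theta\,E.
\end{aligned}
$$

It follows that

$$
\bar{\mathbf b}=\mathbf a+\frac\phi2\big(D_jE-EB_j+\delta_{\mu\nu}B_jE\big)\,\mathbf i_\nu.
$$

Since $n\ge2$, we can take $\mu\ne\nu$ and add $(\mathcal D_jE)\,\mathbf i_\nu$ to $\mathcal S$. Next we take $\mu=\nu$ and pass to the linear span, which adds $B_jE\,\mathbf i_\nu$.

Any finite collection of mappings $E\,\mathbf i_\nu$ with $E\in\mathcal I$ is reached by finitely many such enlargements. ∎

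### 3.2. Algebraic properties of the drifts.

For $y\in O$, let $\mathcal R(y)\subset W$ be the span of all vectors $E(y)^T\ell$ with $E\in\mathcal I$ and $\ell\in W$.

LEMMA 3.3. (i) *If $\zeta\in W$ is not orthogonal to $\mathcal R(y)$, then $\{E(y)\zeta:E\in\mathcal I\}=W$.*

(ii) *Every nonempty open subset of $O$ contains a point $y_*$ for which there are $\kappa\in\mathcal R(y_*)$, $\eta\in W$, and an index $j$ with*

$$
\kappa\cdot\eta=0,\qquad\kappa\cdot B_j(y_*)\eta\ne0.\tag{3.3}
$$

*Proof.* (i) If an analytic matrix function $C$ satisfies $C\mathcal I\subset\mathcal I$, then so does $D_lC$, because

$$
(D_lC)E=\mathcal D_l(CE)-C\,\mathcal D_lE.
$$

Hence $\mathcal I$ is stable under left multiplication by the $B_j$ and all their derivatives. The nonzero subspace $W'=\{E(y)\zeta:E\in\mathcal I\}$ is therefore invariant under all Taylor coefficients of the $B_j$ at $y$. By analyticity and the connectedness of $O$, it is invariant under $B_j(y')$ for all $y'\in O$. Now (H) gives $W'=W$.

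(ii) Suppose that the assertion fails in an open set $O'\neq\emptyset$. Then

$$
B_j(y)^T\kappa\in\mathbb R\kappa\qquad\forall y\in O',\ \kappa\in\mathcal R(y),\ 1\le j\le m.\tag{3.4}
$$

By (H) and analyticity, the maximal dimension of $\mathcal R(y)$ on $O'$ is positive. We replace $O'$ by a small ball around a point where it is attained. Then $\mathcal R(y)$ has a basis $\kappa_l(y)=E_l(y)^T\ell_l$ throughout $O'$. By (3.4),

$$
D_j\kappa_l=(\mathcal D_jE_l)^T\ell_l+B_j^T\kappa_l\in\mathcal R(y).
$$

For a fixed $\xi\in W$, the functions $\kappa_l\cdot\xi$ thus solve a homogeneous linear system of ordinary differential equations along every segment in $O'$. If they vanish at one point, they vanish everywhere. Hence $\mathcal R(y)$ does not depend on $y\in O'$.

Choose $\kappa\ne0$ in this space. By (3.4), $\kappa^\perp\subset W$ is invariant under $B_j(y)$ for $y\in O'$, and by analyticity for all $y\in O$. As $\dim W\ge2$, this contradicts (H). ∎

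### 3.3. A singular operator.

We first construct a source whose field has a nonzero $\kappa$-component on the whole support of the source. The source is a dipole in the direction $\eta\perp\kappa$. The $\kappa$-component is created by a small variation of the state nearby.

LEMMA 3.4. *There are $y_*\in U$, $\kappa\in\mathcal R(y_*)$, a ball $Q$ with $\bar Q\subset\omega$, a function $y\in C_c^\infty(\omega;\mathbb R^m)$ with values in $U$, a field $\mathbf f\in C_c^\infty(Q;W)^n$, and $\zeta_0\in X$ such that*

$$
y=y_*\ \text{ in }Q,\qquad T[\mathbf b_y]\zeta_0=\mathrm{div}\,\mathbf f,\qquad\kappa\cdot\zeta_0\ne0\ \text{ everywhere in }\bar Q.
$$

*Proof. Step 1: Preparations.* We place the origin of $\mathbb R^n$ in $\omega$ and write $Q_r$ for the ball of radius $r$ around it. Fix $r_1$ with $\bar Q_{r_1}\subset\omega$, and $\psi\in C_c^\infty(\omega;[0,1])$ with $\psi=1$ in $Q_{r_1}$. For small $y_*\in U$, the operator $T[\mathbf b_{\psi y_*}]$ is close to $-\Delta$ and hence invertible. Choose such a $y_*$, together with $\kappa,\eta,j$, according to Lemma 3.3(ii). Put $B=B_j(y_*)$.

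For $\phi\in C_c^\infty(Q_{r_1}\setminus\{0\})$, to be selected below, let

$$
y^t=\psi y_*+t\phi e_j,\qquad T^t=T[\mathbf b_{y^t}].
$$

For small $|t|$, the function $y^t$ has values in $U$ and $T^t$ is invertible. Moreover,

$$
\mathbf b_{y^t}=\mathbf b_{y^0}+tB_j(y_*+t\phi e_j)\nabla\phi.\tag{3.5}
$$

Choose $r_0<r_1$ such that $\phi=0$ near $\bar Q_{r_0}$. The drift (3.5) vanishes in $Q_{r_0}$, and for $t=0$ it vanishes in $Q_{r_1}$. Let $\rho_r\in C_c^\infty(Q_r)$ be radial with integral one, and define

$$
\zeta^{t,r}=(T^t)^{-1}(\eta\,\partial_1\rho_r)\in X,\qquad\varphi^r=\big((T^0)^*\big)^{-1}(\kappa\rho_r)\in W_0^{1,p'}(\Omega;W).
$$

These functions are smooth in $\Omega$ by elliptic regularity.

*Step 2: Dependence on $r$.* Let $\mathcal N$ be the fundamental solution of $-\Delta$. By the mean value property, $\mathcal N*\rho_r=\mathcal N$ outside $Q_r$. For $r,r'<r_0$, the function $h=\mathcal N*(\rho_r-\rho_{r'})$ therefore has compact support in a ball where the drift vanishes. Consequently,

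$$
\zeta^{t,r}-\zeta^{t,r'}=\eta\,\partial_1h,\qquad\varphi^r-\varphi^{r'}=\kappa h.\tag{3.6}
$$

For $t=0$ this holds for all $r,r'<r_1$. It follows that

$$
\varphi^r=\kappa\mathcal N+h_1,\qquad\zeta^{0,r}=\eta\,\partial_1\mathcal N+h_2\qquad\text{in }Q_{r_1}\setminus\bar Q_r,\tag{3.7}
$$

where $h_1,h_2$ are harmonic in $Q_{r_1}$ and depend neither on $r$ nor on $\phi$.

Since $\kappa\cdot\eta=0$, the function $\kappa\cdot\zeta^{t,r}$ is harmonic in $Q_{r_0}$, and by (3.6) it is independent of $r<r_0$. Its value at the origin is

$$
s(t)=\int_\Omega\rho_r\,\kappa\cdot\zeta^{t,r}\,dx.
$$

*Step 3: Choice of $\phi$, $t$, and $r$.* By (3.5), the derivative $\zeta'$ of $\zeta^{t,r}$ at $t=0$ satisfies $T^0\zeta'=\sum_\nu\partial_\nu(\partial_\nu\phi\,B\zeta^{0,r})$. We test with $\varphi^r$, which is harmonic near the support of $\phi$, and integrate by parts:

$$
s'(0)=-\int_\Omega\sum_\nu\partial_\nu\phi\;\partial_\nu\varphi^r\cdot B\zeta^{0,r}\,dx=\int_\Omega\phi\,g\,dx.
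$$

According to (3.7), the function $g$ is independent of $\phi$ and is given by

$$
g=\sum_\nu\partial_\nu(\kappa\mathcal N+h_1)\cdot B\,\partial_\nu(\eta\,\partial_1\mathcal N+h_2)=\tfrac12(\kappa\cdot B\eta)\,\partial_1|\nabla\mathcal N|^2+O(|x|^{-n})
$$

as $x\to0$. On the positive $x_1$-axis, the first term on the right is a nonzero multiple of $|x|^{1-2n}$, by (3.3). Since $2n-1>n$, the function $g$ does not vanish identically.

Choose $\phi$ with $s'(0)\ne0$, and then a small $t$ with $s(t)\ne0$. Next choose a ball $Q$ around the origin, with $\bar Q\subset Q_{r_0}$, on whose closure $\kappa\cdot\zeta^{t,r}$ has no zero. This choice does not depend on $r$. Finally take $r$ with $Q_r\subset Q$, and set $y=y^t$, $\zeta_0=\zeta^{t,r}$, and $\mathbf f=\rho_r\eta\,\mathbf i_1$. ∎

We shall use Aronszajn's unique continuation theorem [1] in the following form. If a smooth vector-valued function satisfies $|\Delta\varphi|\le C(|\varphi|+|\nabla\varphi|)$ in a connected open set and vanishes in a ball, then it vanishes identically.

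PROPOSITION 3.5. *There are an integer $q\ge1$, operators $T_0,\dots,T_q\in\mathcal L(X,Y)$, and a nonzero $\zeta_0\in\ker T_0$ with the following properties.*

(i) *For every closed ball $\Lambda\subset\mathbb R^q$, the mapping $T(\lambda)=T_0+\sum_{l=1}^q\lambda_lT_l$ belongs to $\mathcal T$.*

(ii) *$T_0$ is a Fredholm operator, and $T_1\zeta_0,\dots,T_q\zeta_0$ form a basis of a complement of its range.*

*Proof.* Take the objects of Lemma 3.4. Choose $E_1,\dots,E_d\in\mathcal I$ whose values at $y_*$ span $\{E(y_*):E\in\mathcal I\}$. By Lemma 3.3(i), the linear mapping

$$
P(x):\mathbb R^d\to W,\qquad P(x)c=\sum_lc_lE_l(y_*)\zeta_0(x),
$$

is onto for every $x\in\bar Q$. It has the smooth right inverse $P^T(PP^T)^{-1}$. Hence, for every $\mathbf g\in C_c^\infty(Q;W)^n$, there is a drift

$$
\mathbf e[\mathbf g]=\sum_{l,\nu}\phi_{l\nu}E_l(y)\,\mathbf i_\nu,\qquad\phi_{l\nu}\in C_c^\infty(Q),
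$$

that depends linearly on $\mathbf g$ and satisfies $\mathbf e[\mathbf g]\zeta_0=\mathbf g$. Put $\mathbf b=\mathbf b_y+\mathbf e[\mathbf f]$ and $T_0=T[\mathbf b]$. Then $T_0\zeta_0=\mathrm{div}\,\mathbf f-\mathrm{div}\,\mathbf f=0$. Since the index is zero, the range of $T_0$ has finite codimension $q\ge1$.

Suppose that $\varphi\in Y^*=W_0^{1,p'}(\Omega;W)$ annihilates this range and every $\mathrm{div}\,\mathbf g$ with $\mathbf g\in C_c^\infty(Q;W)^n$. Then

$$
-\Delta\varphi+\sum_\nu b_\nu^T\partial_\nu\varphi=0\ \text{ in }\Omega,\qquad\nabla\varphi=0\ \text{ in }Q.
$$

Thus $\varphi$ is smooth and equals a constant $c$ in $Q$. The function $\varphi-c$ solves the same equation, so it vanishes in $\Omega$ by unique continuation. The boundary condition gives $\varphi=0$.

We can therefore select $\mathbf g_1,\dots,\mathbf g_q$ whose divergences form a basis of a complement of the range of $T_0$. Set $T_l\zeta=-\mathrm{div}\,(\mathbf e[\mathbf g_l]\zeta)$. Then $T_l\zeta_0=-\mathrm{div}\,\mathbf g_l$, which proves (ii). Property (i) follows from Proposition 3.2. ∎

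### 3.4. Return to the nonlinear system.

LEMMA 3.6. *Let $\mathcal X,\mathcal Y$ be Banach spaces. Let $T_0,\dots,T_q\in\mathcal L(\mathcal X,\mathcal Y)$ and $0\ne\zeta_0\in\ker T_0$ have property* (ii) *of Proposition* 3.5*, and let $\mathcal X_1$ be a closed complement of $\ker T_0$. For every sufficiently small $r>0$, the sets*

$$
\Lambda=\{\lambda\in\mathbb R^q:|\lambda|\le r\},\qquad\mathcal K=\{\xi\in\mathcal X_1:\|\xi\|\le r\}
$$

*have the following property. If $H:\Lambda\times\mathcal K\to\mathcal Y$ is continuous, and the difference $H(\lambda,\xi)-T(\lambda)(\zeta_0+\xi)$ is bounded by $r^2$ and Lipschitz in $\xi$ with constant $r^2$, then $H$ has a zero.*

*Proof.* The mapping $S(\lambda,\xi)=T_0\xi+\sum_l\lambda_lT_l\zeta_0$ is an isomorphism from $\mathbb R^q\times\mathcal X_1$ onto $\mathcal Y$. Denote the difference in the statement by $\tilde H$. The equation $H=0$ is equivalent to

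$$
(\lambda,\xi)=-S^{-1}\Big(\sum_l\lambda_lT_l\xi+\tilde H(\lambda,\xi)\Big).
$$

On $\Lambda\times\mathcal K$, the right-hand side is bounded by $Cr^2$ and has Lipschitz constant at most $Cr$ in $\xi$. For small $r$, the contraction principle solves the second component of this equation by a continuous function $\xi(\lambda)\in\mathcal K$. After inserting it, the first component is a fixed point equation for a continuous mapping of $\Lambda$ into itself. Brouwer's theorem gives a solution. ∎

Note that $\zeta_0+\xi\ne0$ for all $\xi\in\mathcal X_1$.

*Proof of Theorem* 2.2(b). We restore the superscript $k$ and write $V'=V_{k-1}$ and $V=V_k=V'\oplus W$.

*Step 1: Choice of the states.* Let $\mathcal X=Y(V')\times X(W)$ and $\mathcal Y=Y(V')\times Y(W)=Y(V)$. With $T(\lambda)$ and $\zeta_0$ from Proposition 3.5, put $\hat T(\lambda)=\mathrm{diag}(I,T(\lambda))$ and $\hat\zeta_0=(0,\zeta_0)$. Lemma 3.6 applies to these data and fixes $r$, $\Lambda$, and $\mathcal K$. By Proposition 3.5(i), there are a state family $y$ and a gauge $G$ such that

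$$
\big\|T[\mathbf b^k_{y(\lambda)}]G(\lambda)-T(\lambda)\big\|\le\frac{r^2}{2(1+r+\|\hat\zeta_0\|)}\qquad\forall\lambda\in\Lambda.\tag{3.8}
$$

*Step 2: The linearized system.* Since $V'$ and $V$ are invariant, the restriction of $T[\mathbf b_{y(\lambda)}]$ to $X(V)=X(V')\times X(W)$ has the form

$$
L(\lambda)=\begin{pmatrix}L'(\lambda)&C(\lambda)\\0&T[\mathbf b^k_{y(\lambda)}]\end{pmatrix}.
$$

All steps below the $k$th are scalar or flat, so $L'(\lambda)$ is invertible by Lemma 2.6. The operators

$$
M(\lambda)(\xi',\xi'')=\Big(L'(\lambda)^{-1}\big[\xi'-C(\lambda)G(\lambda)\xi''\big],\ G(\lambda)\xi''\Big)
$$

are isomorphisms from $\mathcal X$ onto $X(V)$ and depend continuously on $\lambda$. They satisfy $L(\lambda)M(\lambda)=\mathrm{diag}\big(I,T[\mathbf b^k_{y(\lambda)}]G(\lambda)\big)$.

By (3.8), the mapping $H_0(\lambda,\xi)=L(\lambda)M(\lambda)(\hat\zeta_0+\xi)$ satisfies the hypotheses of Lemma 3.6, even with $r^2/2$ in place of $r^2$. A zero of $H_0$ gives a nonzero element of $\ker T[\mathbf b_{y(\lambda)}]$. By (2.4), this proves the assertion about $F'$.

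*Step 3: Two solutions.* For $\zeta\in V$, let $\Phi_s(\cdot,\zeta)$ now denote the flow of the vector field $A(\cdot)^{-1}\zeta$. If $\zeta\in X(V)$ is small, the functions $y_s=\Phi_s(y(\lambda),\zeta)$ belong to $X(\mathbb R^m)$ and have values in a fixed compact subset of $U$, for all $s\in[0,1]$ and $\lambda\in\Lambda$. By Lemma 2.4,

$$
\Theta(\lambda,\zeta):=F(y_1)-F(y(\lambda))=-\mathrm{div}\Big[\nabla\zeta+\int_0^1\mathbf b_{y_s}\,ds\;\zeta\Big].
$$

Since $V$ is invariant, $\Theta$ has values in $Y(V)$. It is a smooth mapping with $\Theta(\lambda,0)=0$, and its derivative with respect to $\zeta$ at $(\lambda,0)$ is $L(\lambda)$. As $\delta\to0$, the mappings

$$
H_\delta(\lambda,\xi)=\delta^{-1}\Theta\big(\lambda,\delta M(\lambda)(\hat\zeta_0+\xi)\big)
$$

therefore converge to $H_0$ uniformly on $\Lambda\times\mathcal K$, together with their derivatives in $\xi$.

For small $\delta>0$, Lemma 3.6 yields a zero $(\lambda,\xi)$ of $H_\delta$. Put $\zeta=\delta M(\lambda)(\hat\zeta_0+\xi)\neq0$. Then $y=y(\lambda)$ and $\tilde y=\Phi_1(y,\zeta)$ both solve (1.1) for $u=F(y)\in C_c^\infty(\omega;\mathbb R^m)$. They are different for small $\delta$, because $\tilde y-y=A(y)^{-1}\zeta+O(|\zeta|^2)$ pointwise and $\|\zeta\|_{L^\infty}\le C\delta$.

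Finally, $\tilde y\in W^{1,p}$ satisfies

$$
-\Delta\tilde y=A(\tilde y)^{-1}\Big(u+\sum_{\nu,j}\partial_\nu\tilde y_j\,D_jA(\tilde y)\,\partial_\nu\tilde y\Big).
$$

Since $p>n$, the usual bootstrap with interior estimates for the Laplacian shows that $\tilde y$ is smooth in $\Omega$. ∎

## 4. Application to particular systems.

Condition (K) is conveniently checked by means of the vector fields $f_\sigma(y)=A(y)^{-1}\sigma$, $\sigma\in\mathbb R^m$. With the Lie bracket $[f,g]=D_fg-D_gf$, we define the skew-symmetric bilinear mapping

$$
C_y(\sigma,\tau)=A(y)\,[f_\sigma,f_\tau](y).
$$

LEMMA 4.1. *A subspace $V$ is invariant if and only if $C_y(\mathbb R^m,V)\subset V$ for all $y\in O$. If all $R_{ij}$ vanish identically, then $C_y$ is independent of $y$. In particular,* (K) *fails if $m\ge2$, only $\{0\}$ and $\mathbb R^m$ are invariant, and $C_y$ is not constant.*

*Proof.* Differentiating $Af_\tau=\tau$ and using (2.1), we find

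$$
C_y(\sigma,\tau)=(D_{f_\tau}A)f_\sigma-(D_{f_\sigma}A)f_\tau=\sum_j(f_\sigma)_jB_j\tau.\tag{4.1}
$$

This proves the first assertion.

If the $R_{ij}$ vanish, there is near each point an invertible matrix $Z$ with $D_jZ=-B_jZ$. For $w\in\mathbb R^m$, the field $g=A^{-1}Zw$ satisfies

$$
A[f_\sigma,g]=C_y(\sigma,Zw)+(D_{f_\sigma}Z)w=0
$$

by (4.1). By the Jacobi identity, $g$ also commutes with $[f_\sigma,f_\tau]=\sum_lC_y(\sigma,\tau)_l\,f_{e_l}$. Hence the derivative of $C_y(\sigma,\tau)$ along $g$ vanishes. Such fields $g$ span $\mathbb R^m$ at each point, so $C_y$ is constant. ∎

### 4.1. Systems of two equations.

THEOREM 4.2. *Let $m=2$. Condition* (K) *holds if and only if $A(y)^T\ell$ is curl free for some constant vector $\ell\ne0$. If, in addition, $O$ is convex and $A(y)\xi\cdot\xi>0$ for all $y\in O$ and $\xi\ne0$, then this condition is necessary and sufficient for* (1.1) *to have at most one solution, of any amplitude, for every $u\in H^{-1}(\Omega;\mathbb R^2)$.*

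*Proof.* By Lemma 4.1, a line $\ell^\perp$ is invariant if and only if it contains $C_y(e_1,e_2)$ for all $y$. By (4.1) and (2.1), this means that $A^T\ell$ is curl free. If such a line exists, (K) holds with two scalar steps. If none exists, then $C_y$ is not constant, and (K) fails.

In the second assertion, necessity follows from Theorem 2.2(b). For sufficiency, let $A^T\ell$ be the gradient of $\theta$, and let $0\ne\ell'\perp\ell$. Since $D_\ell\theta=A\ell\cdot\ell>0$ and $O$ is convex, $t=(\theta(y),\ell'\cdot y)$ is a global system of coordinates on $O$. In these coordinates the equations become

$$
-\Delta t_1=\ell\cdot u,\qquad-\mathrm{div}\,[a_1(t)\nabla t_1+a_2(t)\nabla t_2]=\ell'\cdot u,\tag{4.2}
$$

with smooth $a_1,a_2$. As $A$ is invertible, $a_2$ has no zero, and we may assume that it is positive.

Two solutions $t,\tilde t$ have the same first component. The difference $w=t_2-\tilde t_2$ satisfies $\mathrm{div}\,(a_2(t)\nabla w+\mathbf bw)=0$, where $\mathbf bw=\sum_i(a_i(t)-a_i(\tilde t))\nabla\tilde t_i$. We can take $\mathbf b\in L^2(\Omega)^n$, because the $a_i$ are Lipschitz on compact sets. Lemma 2.5 gives $w=0$. ∎

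*Remark* 4.3. The hypothesis $n\ge2$ cannot be dropped. Let $O=(-1,1)^2$ and

$$
A(y)^{-1}=\begin{pmatrix}1&y_1\\y_2&1\end{pmatrix}.
$$

The vector $C_y(e_1,e_2)$ is a positive multiple of $(1+y_1,-1-y_2)$, so (K) fails. Nevertheless, solutions on an interval are unique. Indeed, the fluxes $\sigma=A(y)y'$ and $\tilde\sigma$ of two solutions differ by a constant $\tau$, and $z=y-\tilde y$ satisfies

$$
z_1'-\tilde\sigma_2z_1=\tau_1+y_1\tau_2,\qquad z_2'-\tilde\sigma_1z_2=y_2\tau_1+\tau_2.
$$

Integrating factors and the boundary conditions give $\tau_1+\bar y_1\tau_2=\bar y_2\tau_1+\tau_2=0$, where $\bar y_i\in(-1,1)$ is a weighted mean of $y_i$. Thus $\tau=0$ and $z=0$.

### 4.2. A common scalar conductivity.

THEOREM 4.4. *Let $A(y)=a(y)I$ with $a$ analytic and positive. Then* (K) *holds if and only if the gradient of $a$ takes its values in a fixed line through the origin.*

*Proof.* With $h=1/a$, direct computation gives

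$$
C_y(\sigma,\tau)=(D_\sigma h)\tau-(D_\tau h)\sigma,\qquad\sum_{i,j}\sigma_i\tau_jR_{ij}\zeta=a\,\big[(D_\tau D_\zeta h)\sigma-(D_\sigma D_\zeta h)\tau\big].
$$

By the first formula, a proper subspace $V$ is invariant if and only if $D_\tau h\equiv0$ for all $\tau\in V$. If the gradient of $h$ lies in a fixed line, there is therefore a chain of scalar steps ending in $\mathbb R^m$.

Conversely, assume (K), and let $V$ be the last proper subspace of the chain. If $V$ is a hyperplane, the gradient of $h$ lies in the line $V^\perp$. Otherwise the last step is flat. Taking $\sigma,\tau$ independent modulo $V$ in the second formula, we get $D_\sigma D_\zeta h=0$ for all $\sigma\notin V$ and all $\zeta$. Hence $h$ is affine, and its gradient is constant. ∎

In particular, Theorem 2.2(b) applies to $a(y)=1+|y|^2$ for every $m\ge2$.

### 4.3. The Maxwell–Stefan system.

Consider $m+1$ species with constant diffusivities $d_{ij}=d_{ji}>0$, $i\ne j$. The molar fractions $y_i$ and the fluxes $-\sigma_i$ satisfy

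$$
-\mathrm{div}\,\sigma_i=u_i,\qquad\nabla y_i=\sum_{j\ne i}\frac{y_j\sigma_i-y_i\sigma_j}{d_{ij}}\ \text{ in }\Omega,\qquad y=g\ \text{ on }\Gamma,\tag{4.3}
$$

with $\sum_iy_i=1$ and $\sum_i\sigma_i=0$. The sources satisfy $\sum_iu_i=0$, and $g$ is a constant vector in the closed unit simplex $\Sigma$.

THEOREM 4.5. (i) *For three species,* (4.3) *has at most one $H^1$ solution with values in $\Sigma$, whatever the diffusivities and the sources.*

(ii) *Suppose that there are at least four species and that, for some numbering,*

$$
(d_{12}-d_{14})(d_{23}-d_{24})(d_{13}-d_{34})\ne(d_{12}-d_{24})(d_{23}-d_{34})(d_{13}-d_{14}).\tag{4.4}
$$

*Let $g$ have positive components, let $\varepsilon>0$, and let $\omega\subset\Omega$ be open and nonempty. Then there are sources $u_i\in C_c^\infty(\omega)$ for which* (4.3) *has two different solutions that are smooth in $\Omega$, have positive components, and satisfy $|y-g|<\varepsilon$.*

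*Proof.* Here the $e_i$ are the unit vectors of $\mathbb R^{m+1}$. Let $\Pi\cong\mathbb R^m$ be the subspace of vectors with sum zero. Let $\beta$ be the skew-symmetric bilinear mapping with $\beta(e_i,e_j)=(e_i-e_j)/d_{ij}$. The second equation in (4.3) is $\nabla y=\beta(\sigma,y)$.

For $y\in\Sigma$, the mapping $\beta(\cdot,y):\Pi\to\Pi$ is injective. Indeed, $\beta(\sigma,y)=0$ forces $\sigma_i=0$ whenever $y_i=0$. Multiplying the remaining components by $\sigma_i/y_i$ and summing gives

$$
\sum_{i<j,\ y_iy_j>0}\frac{y_iy_j}{d_{ij}}\Big(\frac{\sigma_i}{y_i}-\frac{\sigma_j}{y_j}\Big)^2=0.
$$

Thus $\sigma$ is a multiple of $y$, and hence zero. Consequently, (4.3) is a system of the form (1.1) for $y-g$, with $f_\sigma(y)=\beta(\sigma,y)$. Assumption (A2) holds in a connected neighborhood of $\Sigma$ in $g+\Pi$.

(i) Put $c_{ij}=1/d_{ij}$ and $\theta=(c_{12}-c_{23})y_1+(c_{12}-c_{13})y_2$. Eliminating $y_3$ and $\sigma_3$, we obtain

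$$
\nabla\theta=c_{13}(c_{12}-c_{23})\,\sigma_1+c_{23}(c_{12}-c_{13})\,\sigma_2.
$$

This linear relation is classical in ternary diffusion, cf. [15]; for the time-dependent ternary system see [4]. If all diffusivities are equal, (4.3) consists of Poisson equations. Otherwise $\theta$ can be completed to a system of affine coordinates. The equations then take the form (4.2), and we conclude as in Theorem 4.2.

(ii) We have $[f_\sigma,f_\tau](y)=\beta(\tau,\beta(\sigma,y))-\beta(\sigma,\beta(\tau,y))$ and $\beta(e_i-e_l,e_l)=(e_i-e_l)/d_{il}$. For distinct $i,j,l$, this yields at the vertex $y=e_l$

$$
C_{e_l}(e_i-e_l,e_j-e_l)=\frac{d_{il}+d_{jl}}{d_{ij}d_{jl}d_{il}}\,v_{ijl},\tag{4.5}
$$

where

$$
v_{ijl}=(d_{ij}-d_{il})e_i+(d_{jl}-d_{ij})e_j+(d_{il}-d_{jl})e_l.
$$

Assume first that there are four species. The determinant formed with the first three components of $v_{124},v_{234},v_{314}$ is the difference of the two sides of (4.4). Thus $C_{e_4}$ induces an isomorphism from $\Pi\wedge\Pi$ onto $\Pi$. The span of $C_{e_4}(\Pi,V)$ then has dimension two if $V$ is a line, and dimension three if $V$ is a plane. Hence only $\{0\}$ and $\Pi$ are invariant.

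Both $v_{ijl}$ and $(e_i-e_l)\wedge(e_j-e_l)$ are unchanged under cyclic permutations of $i,j,l$. Since $v_{124}\ne0$, a constant $C_y$ would by (4.5) require

$$
d_{14}+d_{24}=d_{12}+d_{14}=d_{12}+d_{24}.
$$

But this gives $v_{124}=0$. Therefore $C_y$ is not constant, and (K) fails by Lemma 4.1.

With more species, apply Theorem 2.2(b) to the first four, with boundary value $e_4$. Completed by zero components, the resulting pairs of solutions solve the full system and lie arbitrarily close to $e_4$. By Theorem 2.2(a), condition (K) fails for the full system as well.

Finally, (K) does not involve the boundary value. We may therefore apply Theorem 2.2(b) at the given $g$, with a ball of radius less than $\varepsilon$ that lies in the relative interior of $\Sigma$. ∎

## 5. The control problem.

If (K) fails, Theorem 2.2(b) shows that the control does not determine the state in any $L^\infty$ neighborhood of zero. This remains so if the controls are smooth and act only in a small subdomain. Moreover, the adjoint equation is not solvable for all right-hand sides at some small states. Control problems must then be formulated for pairs $(y,u)$, as is done for semilinear equations by Bonnans and Casas [3] and Vexler [16].

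If (K) holds, the approach of [6] is available. Let $n\in\{2,3\}$ and $p=4$, so that $L^2(\Omega)$ is compactly embedded in $W^{-1,p}(\Omega)$. Let $U$ be the ball of Theorem 2.2(a). By that theorem and the inverse function theorem, $F$ is a $C^\infty$ diffeomorphism from $\{y\in X(\mathbb R^m):y(\bar\Omega)\subset U\}$ onto an open neighborhood $\mathcal U$ of $0$ in $Y(\mathbb R^m)$. We denote its inverse by $u\mapsto y_u$.

Given $y_d\in L^2(\Omega;\mathbb R^m)$, $N>0$, and $\alpha,\beta\in L^\infty(\Omega;\mathbb R^m)$, consider

$$
\text{(P)}\qquad\begin{cases}\min J(u)=\dfrac12\|y_u-y_d\|_{L^2}^2+\dfrac N2\|u\|_{L^2}^2,\\[1ex] u\in\mathcal U\cap L^2(\Omega;\mathbb R^m),\quad\alpha_i\le u_i\le\beta_i\ \text{ a.e. in }\Omega,\quad1\le i\le m.\end{cases}
$$

Let $\bar u$ be feasible, with state $\bar y$. By (2.4) and Theorem 2.2(a), the adjoint equation

$$
-\Delta\bar\varphi+\sum_{\nu,j}\partial_\nu\bar y_j\,B_j(\bar y)^T\partial_\nu\bar\varphi=A(\bar y)^{-T}(\bar y-y_d)
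$$

has a unique solution $\bar\varphi\in W_0^{1,p'}(\Omega;\mathbb R^m)\subset L^2(\Omega;\mathbb R^m)$. Put $\bar d=\bar\varphi+N\bar u$. The functional $J$ is of class $C^\infty$ near $\bar u$ in $L^2$. With $z_v=F'(\bar y)^{-1}v$, its derivatives are

$$
J'(\bar u)v=\int_\Omega\bar d\cdot v\,dx,\qquad J''(\bar u)v^2=\|z_v\|_{L^2}^2-\langle F''(\bar y)[z_v,z_v],\bar\varphi\rangle+N\|v\|_{L^2}^2,\tag{5.1}
$$

where the brackets denote the duality pairing. The critical cone $\mathcal C_{\bar u}$ consists of all $v\in L^2(\Omega;\mathbb R^m)$ such that, almost everywhere, $v_i\ge0$ where $\bar u_i=\alpha_i$, $v_i\le0$ where $\bar u_i=\beta_i$, and $v_i=0$ where $\bar d_i\ne0$.

THEOREM 5.1. *Assume* (A1), (A2), (K), *and $n\le3$. If $\bar u$ is a local solution of* (P) *in the sense of $L^2$, then*

$$
\int_\Omega\bar d\cdot(u-\bar u)\,dx\ge0\qquad\text{whenever }\alpha\le u\le\beta,\tag{5.2}
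$$

*and $J''(\bar u)v^2\ge0$ for all $v\in\mathcal C_{\bar u}$. Conversely, let a feasible $\bar u$ satisfy* (5.2) *and $J''(\bar u)v^2>0$ for all $v\in\mathcal C_{\bar u}\setminus\{0\}$. Then there is $\delta>0$ such that $J(u)\ge J(\bar u)+\delta\|u-\bar u\|_{L^2}^2$ for all feasible $u$ in an $L^2$ neighborhood of $\bar u$.*

*Proof.* We follow the scheme of [6, section 5]. Since $\mathcal U$ is open, (5.2) results from (5.1).

Given $v\in\mathcal C_{\bar u}$, truncate each $v_i$ at $\pm1/\varepsilon$ and replace it by zero where $0<\bar u_i-\alpha_i<\varepsilon$ or $0<\beta_i-\bar u_i<\varepsilon$. The resulting direction $v^\varepsilon$ satisfies $J'(\bar u)v^\varepsilon=0$, and $\bar u+tv^\varepsilon$ is feasible for small $t>0$. Hence $J''(\bar u)(v^\varepsilon)^2\ge0$. Since $v^\varepsilon\to v$ in $L^2$, the necessary condition follows.

If the growth inequality fails, there are feasible $u_l\to\bar u$ in $L^2$ with $J(u_l)<J(\bar u)+t_l^2/l$, where $t_l=\|u_l-\bar u\|_{L^2}>0$. We may assume that $v_l=(u_l-\bar u)/t_l\rightharpoonup v$ in $L^2$. The limit satisfies the sign conditions of $\mathcal C_{\bar u}$. Taylor's formula gives

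$$
t_l^{-1}J'(\bar u)v_l+\tfrac12J''(\bar u)v_l^2\le o(1).
$$

The first term is nonnegative and the second is bounded. Therefore $J'(\bar u)v=0$ and $\limsup_lJ''(\bar u)v_l^2\le0$. By (5.2) and the sign conditions, $\bar d_iv_i\ge0$ almost everywhere, so $v\in\mathcal C_{\bar u}$.

The compact embedding yields $z_{v_l}\to z_v$ in $X(\mathbb R^m)$. By (5.1),

$$
J''(\bar u)v_l^2\to J''(\bar u)v^2+N(1-\|v\|_{L^2}^2).
$$

This limit is positive both for $v\ne0$ and for $v=0$, which is a contradiction. ∎
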